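\documentclass[12pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\clip}[1]{\left[#1\right]_{+}^{1}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}

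\title{A Short Proof of an Optimization-Based Separation\\ for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran and Lee gave a separation between neural network architectures that accounts for training. Under a suitable radial distribution, a ball indicator requires exponential width with one non-linear layer, yet gradient descent learns it in polynomial time once the output is clipped to $[0,1]$. We give a short, self-contained proof of both halves. In the lower bound, a single test function replaces the theorem of Eldan and Shamir and raises the error from $\Omega(d^{-4})$ to $\Omega(d^{-2})$. In the upper bound, a perceptron argument and a Poincar\'e inequality give a sample size and an iteration count that do not depend on $d$. We keep the original architecture, loss and initial distribution of each layer, but we choose the overall sign of the output layer. A repair of this kind is needed, since we show that the convergence theorem behind the original proof is false for independently drawn layers. For such layers we recover the guarantee with logarithmically many restarts, or in one run with a different training loss.
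\end{abstract}

\section{Introduction}

Depth separation theorems exhibit functions that a deep network represents compactly and a shallower one does not \cite{ES,Tel,Dan}. They leave open whether training finds the compact representation, and for some of these functions gradient methods provably fail \cite{MYSS}. Safran and Lee \cite{SL} addressed this with the indicator of a Euclidean ball. Their main theorem states that depth 2 networks cannot approximate it efficiently, while gradient descent (GD) learns it if the output neuron has a non-linearity of its own.

Both halves of their argument are substantial. The lower bound rests on the theorem of Eldan and Shamir \cite{ES}, which brings with it Bessel function estimates and a heavy-tailed distribution. The upper bound must then cope with those tails, and it uses Owen's $T$ function, marginals of log-concave measures and a nine-region analysis of the loss. The theorem itself, however, allows any radial distribution. This suggests the following question:
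\begin{quote}
\emph{Is there a distribution for which both halves of the separation have short, direct proofs?}
\end{quote}
We show that a uniform direction multiplied by a uniform length in $[0,4]$ is such a distribution. Along the way we find that the original convergence theorem overlooks initializations at which the gradient is zero. Choosing one sign at initialization removes this obstacle.

We next list our contributions and discuss earlier work. Sec.~\ref{sec:prelims} states the main theorem and compares it with the original. Sec.~\ref{sec:lower} presents the lower bound and Sec.~\ref{sec:learning} the analysis of GD. Appendices~\ref{app:lower} and \ref{app:learning} contain the entire proof of the main theorem, and Appendix~\ref{app:indep} treats independently drawn layers.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that for every $d\ge2$, some ball indicator cannot be approximated to error below $1/(100d^2)$ at depth 2 and width $2^{d-2}$, however large the weights are (Thm.~\ref{thm:lower}). No earlier separation result is used.
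\item We prove that GD on the squared loss learns every ball indicator with radius in $[1,2]$, once the sign of the output layer is chosen (Thm.~\ref{thm:gd}). Together with the lower bound, this gives the separation (Thm.~\ref{thm:main}).
\item We describe what holds without the choice of sign (Proposition~\ref{prop:indep}), and give a counterexample to \cite[Thm.~4.3]{SL} (Proposition~\ref{prop:dead}).
\end{itemize}

\subsection{Related Work}

\textbf{Separations Between Depth 2 and Depth 3.} Eldan and Shamir \cite{ES} exploit the fact that the Fourier transform of a neuron is supported on a line, and so do we. The passage from shells to balls by the triangle inequality is due to Safran and Shamir \cite{SS}. Later optimization-based separations \cite{RZG,NDL} concern other targets and algorithms, and we know of no second proof of the theorem in \cite{SL}. The lower bounds in \cite{Dan,BGO} avoid heavy tails but restrict the weights. Zhu and Ren \cite{ZR} allow arbitrary weights on a cube, by testing the network against derivatives of a compactly supported function. They also cite two research notes from 2026 (their references 7 and 10) that allow arbitrary weights on a ball and under the Gaussian measure. We have not seen these notes, and they may overlap with Proposition~\ref{prop:ridge}.

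\textbf{Ridge Approximation of Radial Functions.} The principle that sums of ridge functions approximate radial functions no better than polynomials is due to Oskolkov \cite{Osk} in the plane, and to Konovalov, Leviatan and Maiorov \cite{KLM} in general, with constants depending on $d$ (see also \cite[Sec.~4]{Wang}). Proposition~\ref{prop:ridge} is a form of this principle with explicit constants. Its proof combines two classical devices: differential operators that annihilate ridge functions (see \cite{Pin}), and squares of polynomials vanishing at given nodes, as in lower bounds for quadrature.

\textbf{Training One Neuron on Random Features.} Tracking the distance to a separator goes back to the analysis of the perceptron \cite{Nov}. Frei, Cao and Gu \cite{FCG} use it to bound the loss of a ReLU neuron on the examples where the neuron is active. Obtaining a separator by averaging random features is standard \cite{RR,JT}. Vardi, Yehudai and Shamir \cite{VYS} show that a neuron with a bias can start in a flat region, and that such regions are avoided once the loss is below that of the zero predictor. We use both observations. To control the examples on which the neuron is saturated, we add a Poincar\'e inequality in the input space, proved by the usual averaging over paths.

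\section{Preliminaries and Main Results}\label{sec:prelims}

\subsection{Notation and Terminology}

Vectors are in bold, $\norm{\cdot}$ is the Euclidean norm, and $\clip{z}\coloneqq\min\{\max\{z,0\},1\}$. The targets are $f_\lambda(\bx)\coloneqq\one{\norm{\bx}\le\lambda}$ for $\lambda\in[1,2]$. The two architectures are those of \cite{SL}. A \emph{depth 2 network} of width $r$ has the form
\begin{equation}\label{eq:weak}
\bx\mapsto b_0+\sum_{j=1}^r w_j\sigma(\inner{\bu_j,\bx}+b_j),
\end{equation}
where $\sigma$ is measurable and bounded on bounded sets. This includes the polynomially bounded activations allowed in \cite{SL}. The stronger architecture is
\begin{equation}\label{eq:strong}
\bx\mapsto\clip{\sum_{j=1}^r w_j\erf(\inner{\bu_j,\bx}+b_j)},
\end{equation}
and we call the sum inside the brackets its \emph{pre-activation}. Given i.i.d.\ examples $\bx_1,\ldots,\bx_n\sim\Dcal_d$ with labels $y_i=f_\lambda(\bx_i)$, the risk and the empirical risk of a network $N$ are
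\[
F\coloneqq\E_{\bx\sim\Dcal_d}\big[(N(\bx)-f_\lambda(\bx))^2\big],\qquad
\hat F\coloneqq\frac1n\sum_{i=1}^n(N(\bx_i)-y_i)^2 .
\]
GD keeps the hidden layer fixed and iterates $\bw_{t+1}=\bw_t-\eta\nabla\hat F(\bw_t)$. As in \cite{SL}, the derivative of $\clip{z}$ is taken to be $\one{0<z<1}$.

\begin{assumption}[Initialization]\label{asm:init}
Draw $\bu_j\sim\Ncal(\mathbf 0,\frac14I_d)$, $b_j\sim\Ncal(0,\frac14)$ and $W\sim\Ncal(\mathbf 0,r^{-2}I_r)$, independently of each other and of the data. Set $\bw_0=W$ if this makes the pre-activation positive on at least half of the examples labeled $1$. Otherwise set $\bw_0=-W$.
\end{assumption}

The choice of sign does not alter the distribution of either layer. Indeed, negating all the drawn weights preserves their joint law and the pre-activation, so it negates $\bw_0$. Hence $\bw_0$ is symmetric, and since $\bw_0=\pm W$, it has the law of $W$.

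\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are radial distributions $\{\Dcal_d\}_{d\ge2}$ with the following properties for every $d\ge2$.
\begin{itemize}
\item For some $\lambda_d\in[1,2]$, any algorithm that returns a depth 2 network has risk at least $1/(100d^2)$ on the target $f_{\lambda_d}$, unless its running time is at least $2^{d-2}$.
\item For all $\epsilon,\delta\in(0,1)$ there are $r,n,T$ and $1/\eta$, all $\mathrm{poly}(1/\epsilon,\ln(1/\delta),d)$, such that the following holds for every $\lambda\in[1,2]$. With probability at least $1-\delta$ over the data and the initialization in Assumption~\ref{asm:init}, $T$ iterations of GD on the architecture in Eq.~\eqref{eq:strong} return a network with risk at most $\epsilon$ on the target $f_\lambda$.
\end{itemize}
\end{theorem}

The theorem follows from Thms.~\ref{thm:lower} and \ref{thm:gd} below, since writing down a network takes time at least its width.

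The first item strengthens the first item of the main theorem of Safran and Lee \cite[Thm.~2.2]{SL}. The second item is their second item, and our initialization has the two layer distributions prescribed in \cite[Assumption~4.2]{SL}. There is one difference: their proof also takes the layers to be independent, whereas our sign depends on the hidden layer and on the data. For a single run on the squared loss with independent layers, we prove only a success probability of $\frac12-\delta$, and so we fall short of their statement read in that way. Their derivation of that reading goes through a theorem that is false (Subsection~\ref{sec:indep}), and we do not know whether some heavy-tailed distribution makes it true. We do not treat their companion result \cite[Thm.~2.3]{SL}.

\subsection{The Distribution Used}

We let $\Dcal_d$ be the law of $s\bu$, where $s$ is uniform on $[0,4]$ and $\bu$ is an independent uniform unit vector. Its density is proportional to $\norm{\bx}^{1-d}$ on the ball of radius $4$. The label $1$ has probability $\lambda/4\in[\frac14,\frac12]$.

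\section{Lower Bounds for Approximating Ball Indicators}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there is $\lambda_d\in[1,2]$ such that every depth 2 network $N$ of width at most $2^{d-2}$ satisfies
\[
\E_{\bx\sim\Dcal_d}\big[(N(\bx)-f_{\lambda_d}(\bx))^2\big]\ge\frac{1}{100d^2}.
\]
\end{theorem}

Let $K$ be the ball of radius $2$ about the origin, and let $\inner{\cdot,\cdot}_K$ and $\norm{\cdot}_K$ refer to $L_2$ of the uniform probability measure on $K$. Let $\Pi_m$ be the orthogonal projection onto the span of $1,\norm{\bx}^2,\ldots,\norm{\bx}^{2m-2}$. We compare networks with these polynomials.

\begin{proposition}\label{prop:ridge}
Let $m\ge1$ and $D=\binom{d+m-1}{m}$. For every bounded measurable radial function $f$ on $K$ and every depth 2 network $N$ of width $r$,
\[
\norm{f-N}_K^2\ge\p{1-\frac rD}\norm{f-\Pi_mf}_K^2 .
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:lower}. For the proposition, we damp the Fourier transform of $f-\Pi_mf$ so that it vanishes in the $r$ directions used by the network. The resulting function is still supported in $K$, is orthogonal to $N$, and remains correlated with $f$. The theorem then follows because a space of dimension $m$ cannot be close to $2m$ orthogonal shell indicators.

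\section{Learning Ball Indicators Using Random Features}\label{sec:learning}

\begin{theorem}\label{thm:gd}
There is a universal constant $C$ such that the following holds. Given $d\ge2$ and $\epsilon,\delta\in(0,1)$, let
\[
k=\lceil C/\epsilon^2\rceil,\quad T=k^3,\quad n=\lceil k^6\ln(20/\delta)\rceil,\quad r=d+\lceil k^3\ln(20n/\delta)\rceil,\quad \eta=\frac1{2r}.
\]
Under Assumption~\ref{asm:init}, for every $\lambda\in[1,2]$, the iterate $\bw_T$ has risk at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The proof, in Appendix~\ref{app:learning}, has three parts. First, the random features separate the two classes with a margin that grows with the distance from the boundary. Second, a network whose output is rarely strictly between $0$ and $1$ is nearly constant on each class, which leaves four possible values for its risk. Third, GD reaches such a network, and its first step already brings the risk below the three wrong values.

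Throughout this proof, $\Ocal(\cdot)$ hides universal constants that do not depend on $C$, and we take $C$, and hence $k$, large enough. It is convenient to rescale:
\[
\bt\coloneqq\sqrt r\,\bw,\qquad
\phi(\bx)\coloneqq\tfrac1{\sqrt r}\big(\erf(\inner{\bu_j,\bx}+b_j)\big)_{j=1}^r,\qquad
z_{\bt}(\bx)\coloneqq\inner{\bt,\phi(\bx)} .
\]
Then $\norm{\phi(\bx)}\le1$, the network is $N=\clip{z_{\bt}}$, and GD reads $\bt_{t+1}=\bt_t-\frac12\nabla_{\bt}\hat F(\bt_t)$. Let $\rho(\bx)\coloneqq\big|\norm{\bx}-\lambda\big|$ be the distance to the boundary, and write $\rho_i\coloneqq\rho(\bx_i)$ and $s_i\coloneqq2y_i-1$. We measure how far $N$ is from being $\{0,1\}$-valued by
\[
A\coloneqq\E_{\bx\sim\Dcal_d}\big[\rho(\bx)N(\bx)(1-N(\bx))\big],
\]
and we denote the corresponding sample average by $\hat A$.

\subsection{Random Features Separate the Two Classes}

All the randomness is handled by one lemma. Its second item is a Gaussian integral, and the others are standard concentration bounds.

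\begin{lemma}\label{lem:event}
There is a universal $C_0\ge10$ such that, with probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item Every $z_{\bt}$ is $2\norm{\bt}$-Lipschitz, $\norm{\bt_0}\le3$, and $0<|z_{\bt_0}(\bx_i)|\le1/k$ for all $i$.
\item Some $\bv$ with $\norm{\bv}\le C_0$ satisfies $s_iz_{\bv}(\bx_i)\ge\rho_i-1/k$ for all $i$.
\item For every interval $J\subseteq[0,4]$, the fraction of examples with norm in $J$ is within $2/k$ of $|J|/4$.
\item $|F(\bt)-\hat F(\bt)|+|A(\bt)-\hat A(\bt)|=\Ocal(k^{-2})$ whenever $\norm{\bt}\le3C_0k$.
\end{enumerate}
\end{lemma}

\subsection{Saturated Networks Are Nearly Constant on Each Class}

A Lipschitz function cannot pass from $0$ to $1$ inside a ball or a shell without taking intermediate values on a set of noticeable mass. The next lemma makes this quantitative.

\begin{lemma}\label{lem:four}
Let $N=\clip{z}$, where $z:\reals^d\to\reals$ is continuously differentiable and $L$-Lipschitz with $L\ge1$. For every $\gamma\in(0,\frac12]$, the risk of $N$ is within $\Ocal(\gamma+LA/\gamma)$ of one of the numbers
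\[
0,\qquad \lambda/4,\qquad 1-\lambda/4,\qquad 1 .
\]
\end{lemma}

\subsection{Convergence of Gradient Descent}

\begin{proposition}\label{prop:gd}
On the event of Lemma~\ref{lem:event}:
\begin{enumerate}
\item $\hat F(\bt_t)$ is non-increasing in $t$, and $\hat F(\bt_1)\le\lambda/4-c$ for a universal $c>0$.
\item $\norm{\bt_t}\le3C_0k$ for all $t\le T$, and $\hat A(\bt_t)=\Ocal(k^{-2})$ for some $1\le t<T$.
\end{enumerate}
\end{proposition}

At the iterate given by the second item, the product $LA$ in Lemma~\ref{lem:four} is $\Ocal(1/k)$. The first item then forces the risk to be near $0$.

\subsection{Independently Drawn Layers}\label{sec:indep}

This subsection is not needed for Thm.~\ref{thm:main}. It describes what happens if we always start from $\bw_0=W$, and its proofs are in Appendix~\ref{app:indep}.

\begin{proposition}\label{prop:indep}
Let $\bw_0=W$, with parameters as in Thm.~\ref{thm:gd}.
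\begin{enumerate}
\item The iterate $\bw_T$ has risk at most $\epsilon$ with probability at least $\frac12-\delta$. The probability becomes at least $1-\delta$ if we run GD from $q=\lceil\log_2(2/\delta)\rceil$ independent copies of $W$, with $\delta/(2q)$ in place of $\delta$ in the parameters, and keep the result with the least $\hat F$.
\item Suppose instead that GD is trained on the loss $2\int_y^z(\clip{t}-y)\,dt$ of the pre-activation $z$, and stops once $\hat F\le\epsilon/2$. With probability at least $1-\delta$, a single run stops within $T$ iterations and has risk $F\le\epsilon$.
\end{enumerate}
\end{proposition}

The loss in the second item is the matching loss of \cite{AHW}, and GD on it is the GLM-tron of \cite{KKKS}. It equals the squared loss except where the output is $1-y$, and there it grows linearly. With the squared loss itself, a single run can be stuck from the start.

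\begin{proposition}\label{prop:dead}
There is a universal $C'$ such that the following holds. Fix $n$ points of norm at most $R$, where $R\ge1$, and let $r\ge C'R^2\ln(2n)$ and $\bw_0=W$. With probability at least $(2n)^{-C'R^2}$, all $n$ pre-activations are negative, so GD on $\hat F$ never moves.
\end{proposition}

For $R=4$ and $n$ polynomial in $\ln(1/\delta)$, this probability is far larger than $\delta$ as $\delta\to0$. The choice of sign therefore cannot simply be deleted from Thm.~\ref{thm:gd}. Appendix~\ref{app:indep} also deduces a counterexample to \cite[Thm.~4.3]{SL}, the result from which the positive half of their main theorem is derived. The gap in its proof is that \cite[Thm.~4.5]{SL} describes the law of the features when the hidden weights are random, while \cite[Proposition~4.6]{SL} applies it with these weights held fixed.

\begin{thebibliography}{99}\small
\bibitem{AHW} P.~Auer, M.~Herbster and M.~K. Warmuth. Exponentially many local minima for single neurons. \emph{NIPS}, 1996.
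\bibitem{BGO} C.~Bortolotto, F.~Ganacim and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.
\bibitem{Dan} A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{FCG} S.~Frei, Y.~Cao and Q.~Gu. Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426.
\bibitem{JT} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{KKKS} S.~Kakade, A.~Kalai, V.~Kanade and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NIPS}, 2011.
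\bibitem{KLM} V.~N. Konovalov, D.~Leviatan and V.~E. Maiorov. Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions. \emph{J. Approx. Theory}, 152, 2008.
\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}. Second edition, AMS, 2001.
\bibitem{MYSS} E.~Malach, G.~Yehudai, S.~Shalev-Shwartz and O.~Shamir. The connection between approximation, depth separation and learnability in neural networks. arXiv:2102.00434.
\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem{NDL} E.~Nichani, A.~Damian and J.~D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. arXiv:2305.06986.
\bibitem{Nov} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{Osk} K.~I. Oskolkov. Ridge approximation, Chebyshev--Fourier analysis and optimal quadrature formulas. \emph{Proc. Steklov Inst. Math.}, 219, 1997.
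\bibitem{Pin} A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{RR} A.~Rahimi and B.~Recht. Uniform approximation of functions with random bases. \emph{Allerton Conference}, 2008.
\bibitem{RZG} Y.~Ren, M.~Zhou and R.~Ge. Depth separation with multilayer mean-field networks. \emph{ICLR}, 2023.
\bibitem{SL} I.~Safran and J.~D. Lee. Optimization-based separations for neural networks. \emph{COLT}, 2022. Numbering follows arXiv:2112.02393.
\bibitem{SS} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. \emph{ICML}, 2017.
\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{VYS} G.~Vardi, G.~Yehudai and O.~Shamir. Learning a single neuron with bias using gradient descent. arXiv:2106.01101.
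\bibitem{Wang} Y.~Wang. Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.
\bibitem{ZR} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
\end{thebibliography}

\appendix

\section{Proofs from Sec.~\ref{sec:lower} -- The Lower Bound}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:ridge}}

We may assume that $\kappa\coloneqq1-r/D$ is positive. Let $h\coloneqq f-\Pi_mf$, and extend $f$ and $h$ by zero outside $K$.

\emph{A polynomial vanishing in the directions of the network.} The homogeneous polynomials of degree $m$ form a space of dimension $D$. Equip it with the inner product of the uniform probability measure on the unit sphere. Vanishing at $\bu_1,\ldots,\bu_r$ imposes $r$ linear conditions, so there is an orthonormal basis $p_1,\ldots,p_D$ whose first $D-r$ members vanish at every $\bu_j$. The sum $\sum_{i\le D}p_i(\bu)^2$ is the squared norm of the functional $p\mapsto p(\bu)$. By rotation invariance it is constant on the sphere, so it equals its mean $D$. Hence
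\[
P\coloneqq\frac1D\sum_{i\le D-r}p_i^2
\]
is homogeneous of degree $2m$ and vanishes on every $\reals\bu_j$. On the sphere it takes values in $[0,1]$ and has mean $\kappa$.

\emph{Inverting the Laplacian inside $K$.} We claim that $h=\Delta^m\chi$, in the sense of distributions, for a bounded function $\chi$ supported in $K$. Let $\chi_1$ be the Newtonian potential of $h$, a continuous radial function with $\Delta\chi_1=h$. Newton's shell theorem \cite[Thm.~9.7]{LL} says that outside $K$ it equals the potential of a point mass $\int h$ at the origin. Since $\int h=0$, it vanishes there. For $1\le j<m$ we then have
\[
0=\int h\,\norm{\bx}^{2j}=\int\chi_1\,\Delta\norm{\bx}^{2j}=2j(2j+d-2)\int\chi_1\norm{\bx}^{2j-2}.
\]
So $\chi_1$ has the same properties as $h$, with $m-1$ vanishing moments in place of $m$. Doing this $m$ times proves the claim.

\emph{The test function.} Let $\psi\coloneqq P(\nabla)\chi$, a real distribution supported in $K$. Its Fourier transform is
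\[
\hat\psi(\bxi)=(-1)^mP(\bxi)\hat\chi(\bxi)=P(\bxi/\norm{\bxi})\,\hat h(\bxi),
\]
so $\psi\in L_2$. The first expression shows that $\hat\psi$ vanishes at the origin and on every $\reals\bu_j$. In particular $\int\psi=0$. For $\bu_j\ne\mathbf 0$, the integrals of $\psi$ over the hyperplanes orthogonal to $\bu_j$ form a function of one variable, whose Fourier transform is the restriction of $\hat\psi$ to $\reals\bu_j$. These integrals therefore vanish almost everywhere. Each neuron is constant on its hyperplanes and bounded on $K$, so $\inner{\psi,N}_K=0$.

Since $\hat f$ and $\hat h$ are radial, Plancherel's theorem in polar coordinates gives
\[
\inner{\psi,f}_K=\kappa\inner{h,f}_K=\kappa\norm{h}_K^2,\qquad \norm{\psi}_K^2\le\kappa\norm{h}_K^2,
\]
where the inequality uses $P^2\le P$ on the sphere. By Cauchy--Schwarz,
\[
\kappa\norm{h}_K^2=\inner{\psi,f-N}_K\le\sqrt\kappa\,\norm{h}_K\norm{f-N}_K,
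\]
which is the proposition. \qed

\subsection{Proof of Thm.~\ref{thm:lower}}

Take $m=d$. Then $D=\frac12\binom{2d}{d}\ge2^{d-1}$, so $1-r/D\ge\frac12$. Split $\{1<\norm{\bx}\le2\}$ into $2d$ concentric shells of equal volume. Their indicators $g_1,\ldots,g_{2d}$ are orthogonal, with common squared norm $\mu=(1-2^{-d})/(2d)\ge3/(8d)$. Since $\Pi_d$ has rank $d$, Bessel's inequality gives $\sum_i\norm{\Pi_dg_i}_K^2\le d\mu$. Hence some $i$ has $\norm{g_i-\Pi_dg_i}_K^2\ge\mu/2$.

This $g_i$ is the difference of two ball indicators with radii in $[1,2]$. By the triangle inequality one of them, which we call $f_{\lambda_d}$, satisfies $\norm{f_{\lambda_d}-\Pi_df_{\lambda_d}}_K^2\ge\mu/8\ge3/(64d)$.

The norm of a uniform point of $K$ has density at most $d/2$, while under $\Dcal_d$ the norm has density $1/4$. So $\Dcal_d$ dominates $1/(2d)$ times the uniform measure on $K$. By Proposition~\ref{prop:ridge}, the risk is at least $\frac1{2d}\cdot\frac12\cdot\frac3{64d}\ge\frac1{100d^2}$. \qed

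\section{Proofs from Sec.~\ref{sec:learning} -- The Upper Bound}\label{app:learning}

\subsection{Proof of Lemma~\ref{lem:event}}

None of the items depends on the sign of $\bt_0$, so we may take $\bt_0=\sqrt r\,W\sim\Ncal(\mathbf 0,I_r/r)$. We use nine estimates, each failing with probability at most $\delta/10$.

\emph{Item 1.} An $r\times q$ standard Gaussian matrix with $q\le r$ has spectral norm at most $3\sqrt r$, except with probability $e^{-r/2}$ \cite[Thm.~II.13]{DS}. With $q=1$ this gives $\norm{\bt_0}\le3$. With $q=d$ it bounds the norm of the hidden weight matrix by $\frac32\sqrt r$, and the Lipschitz bound follows from $|\erf'|\le2/\sqrt\pi$. Given the features, each $z_{\bt_0}(\bx_i)$ is a centered Gaussian whose variance is almost surely in $(0,1/r]$. So the last claim fails with probability at most $2ne^{-r/(2k^2)}$.

\emph{Item 2.} Fix $\bx$, and let $t=\norm{\bx}$ and $a=\sqrt{2+t^2}$. Let $(\bu,b)$ be the weights of one neuron, so that $\xi=2b$ is standard normal, with distribution function $\Phi$. We have $\erf(z)=\E[\sign(z+Z)]$ for an independent $Z\sim\Ncal(0,\frac12)$, and $\inner{\bu,\bx}+Z$ has variance $a^2/4$. Therefore
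\begin{equation}\label{eq:cond}
\E\big[\erf(\inner{\bu,\bx}+b)\mid\xi\big]=2\Phi(\xi/a)-1 .
\end{equation}
For $j\in\{2,3\}$, consider the bounded function $\omega_j(\xi)\coloneqq\sqrt{\pi/2}\,j\xi e^{-(j-1)\xi^2/2}$. Integration by parts gives
\[
\E\big[\omega_j(\xi)\erf(\inner{\bu,\bx}+b)\big]=\int_{\reals} e^{-j\xi^2/2}\,\frac{\Phi'(\xi/a)}{a}\,d\xi=\frac1{\sqrt{1+ja^2}} .
\]
For $\omega\coloneqq10^4\big(\sqrt{7+3\lambda^2}\,\omega_3-\sqrt{5+2\lambda^2}\,\omega_2\big)$, the corresponding expectation is $10^4(\alpha-\beta)$, where
\[
\alpha=\sqrt{\frac{7+3\lambda^2}{7+3t^2}},\qquad \beta=\sqrt{\frac{5+2\lambda^2}{5+2t^2}},\qquad
\alpha-\beta=\frac{(\lambda-t)(\lambda+t)}{(7+3t^2)(5+2t^2)(\alpha+\beta)} .
\]
For $t\le4$ the last denominator is at most $55\cdot37\cdot4<10^4$. So the expectation has the sign of $\lambda-t$ and absolute value at least $\rho(\bx)$.

Let $C_0\ge10$ be a universal bound on $|\omega|$, and set $\bv\coloneqq r^{-1/2}(\omega(2b_j))_{j=1}^r$. Then $\norm{\bv}\le C_0$, and given the data, $z_{\bv}(\bx_i)$ is an average of $r$ independent terms in $[-C_0,C_0]$ with the expectation just computed. By Hoeffding's inequality, all $n$ averages are within $1/k$ of their expectations, except with probability $2ne^{-r/(2C_0^2k^2)}$. This is at most $\delta/10$ once $k\ge2C_0^2$.

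\emph{Item 3.} By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the empirical distribution function of the norms is uniformly within $1/k$ of the true one, except with probability $2e^{-2n/k^2}$.

\emph{Item 4.} Condition on the hidden layer. Each of $\pm F$ and $\pm A$ is the mean of a function of $(z_{\bt}(\bx),\norm{\bx})$ that is bounded by $1$ in absolute value and $3$-Lipschitz in its first argument. For such a function and features of norm at most $1$, the Rademacher bound \cite[Thm.~26.12]{SB} states the following. With probability at least $1-\delta/10$, for all $\norm{\bt}\le B$, the mean exceeds the sample average by at most $\big(6B+\sqrt{2\ln(20/\delta)}\big)/\sqrt n$. For $B=3C_0k$ this is $\Ocal(k^{-2})$. \qed

\subsection{Proof of Lemma~\ref{lem:four}}

Let $I$ be either $[0,\lambda-\gamma]$ or $[\lambda+\gamma,4]$, and let $\E_I$ denote expectation given $\norm{\bx}\in I$. This event has probability at least $1/8$, and $\rho\ge\gamma$ on it. Hence
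\[
A_I\coloneqq\E_I[N(1-N)]\le8A/\gamma .
\]
Let $\bx=s\bu$ and $\bx'=s'\bu'$ be independent draws from the conditional law, in polar form. Every continuously differentiable $S$ satisfies the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\E|S(\bx)-S(\bx')|\le(4+4\pi)\,\E_I\norm{\nabla S}.
\end{equation}
To see this, move from $s\bu$ to $s'\bu$ along the ray, and then to $s'\bu'$ along a shortest arc. On the first leg, the expected absolute change in $S$ is at most $\E\int_I\norm{\nabla S(t\bu)}\,dt\le4\,\E_I\norm{\nabla S}$. The second leg has length at most $4\pi$, and by rotation invariance the point at any fixed fraction of it has the law of $\bx'$. It therefore contributes at most $4\pi\,\E_I\norm{\nabla S}$.

Apply Eq.~\eqref{eq:poincare} to $S\coloneqq3N^2-2N^3$. This function is continuously differentiable, with
\[
\norm{\nabla S}\le6LN(1-N),\qquad |S-N|\le N(1-N).
\]
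Writing $\mu=\E_IN$, we obtain
\[
\mu(1-\mu)=\E\big[N(\bx)(1-N(\bx'))\big]\le A_I+\E|N(\bx)-N(\bx')|\le3A_I+6(4+4\pi)LA_I .
\]
Since $\min\{\mu,1-\mu\}\le2\mu(1-\mu)$, some $a_I\in\{0,1\}$ satisfies $\E_I|N-a_I|=\Ocal(LA/\gamma)$.

Let $\bar N$ take the value $a_I$ of the inner interval on $\{\norm{\bx}\le\lambda\}$, and that of the outer interval elsewhere. The norms outside both intervals have probability $\gamma/2$, so $\E|N-\bar N|=\Ocal(\gamma+LA/\gamma)$. The risks of $N$ and $\bar N$ differ by at most twice this amount, and the risk of $\bar N$ is one of the four listed numbers. \qed

\subsection{Proof of Proposition~\ref{prop:gd}}

At iteration $t$, write $z_i=z_{\bt_t}(\bx_i)$ and $e_i=|y_i-z_i|\cdot\one{0<z_i<1}\in[0,1]$. The step of GD is
\[
\bg_t\coloneqq\bt_{t+1}-\bt_t=\frac1n\sum_is_ie_i\phi(\bx_i).
\]
Let $M_t\coloneqq\frac1n\sum_ie_i\rho_i$. Since $e_i\ge N(\bx_i)(1-N(\bx_i))$, we have $M_t\ge\hat A(\bt_t)$.

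\emph{Item 1.} As a function of the pre-activation, the loss $\ell$ of one example satisfies
\begin{equation}\label{eq:upper}
\ell(z')\le\ell(z)+\ell'(z)(z'-z)+(z'-z)^2\qquad\text{for all }z,z'.
\end{equation}
Indeed, for the label $0$, $\ell$ is the minimum of the constant $1$ and of $\max\{z,0\}^2$. Both have $2$-Lipschitz derivatives, and we expand the former if $z\ge1$ and the latter otherwise. The label $1$ is symmetric under $z\mapsto1-z$. Averaging Eq.~\eqref{eq:upper} over the sample and using $\nabla\hat F(\bt_t)=-2\bg_t$ gives
\[
\hat F(\bt_{t+1})\le\hat F(\bt_t)-\norm{\bg_t}^2 .
\]
So $\hat F(\bt_t)$ is non-increasing and $\sum_t\norm{\bg_t}^2\le1$.

Now let $t=0$. By items 1 and 3 of Lemma~\ref{lem:event}, $\hat F(\bt_0)\le\lambda/4+3/k$. The examples labeled $1$ make up at least $\frac14-\frac2k$ of the sample. By the choice of sign, at least half of them have $0<z_i\le1/k$, and hence $e_i\ge\frac12$. The examples labeled $1$ with $\rho_i<\frac14$ make up at most $\frac1{16}+\frac2k$ of the sample. Thus $M_0\ge\frac18(\frac1{16}-\frac3k)$, and for large $k$,
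\[
C_0\norm{\bg_0}\ge\inner{\bg_0,\bv}\ge M_0-\frac1k\ge\frac1{200}.
\]
The first step therefore lowers $\hat F$ by at least $(200C_0)^{-2}$, which proves the item for large $k$.

\emph{Item 2.} We track the distance to $k\bv$. Whenever $e_i\neq0$ we have $s_iz_i\le1$, and we always have $ks_iz_{\bv}(\bx_i)\ge k\rho_i-1$. Hence
\[
2\inner{\bg_t,\bt_t-k\bv}\le\frac2n\sum_ie_i(2-k\rho_i)=\frac1n\sum_ie_i(4-k\rho_i)-kM_t\le\frac{16}k-kM_t .
\]
The last step holds because only the examples with $\rho_i<4/k$ contribute positively to the sum, and they make up at most $4/k$ of the sample. Expanding $\norm{\bt_t+\bg_t-k\bv}^2$ and summing over the iterations, we get for all $t\le T=k^3$ that
\begin{equation}\label{eq:perceptron}
\norm{\bt_t-k\bv}^2+k\sum_{t'<t}M_{t'}\le(3+C_0k)^2+16k^2+\sum_{t'<t}\norm{\bg_{t'}}^2\le(2C_0k)^2 .
\end{equation}
It follows that $\norm{\bt_t}\le3C_0k$, and that $M_t\le4C_0^2k/(k^3-1)$ for some $1\le t<T$. \qed

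\subsection{Proof of Thm.~\ref{thm:gd}}

Work on the event of Lemma~\ref{lem:event}, and take $t$ from item 2 of Proposition~\ref{prop:gd}. Then $z_{\bt_t}$ is $6C_0k$-Lipschitz and $A(\bt_t)=\Ocal(k^{-2})$. By Lemma~\ref{lem:four} with $\gamma=k^{-1/2}$, the risk $F(\bt_t)$ is within $\Ocal(k^{-1/2})$ of one of $0$, $\lambda/4$, $1-\lambda/4$ and $1$. The last three numbers are at least $\lambda/4$, whereas $F(\bt_t)\le\lambda/4-c+\Ocal(k^{-2})$. For large $k$ this forces $F(\bt_t)=\Ocal(k^{-1/2})$. Finally, $\hat F(\bt_T)\le\hat F(\bt_t)$, so item 4 of Lemma~\ref{lem:event} gives
\[
F(\bt_T)\le F(\bt_t)+\Ocal(k^{-2})=\Ocal(k^{-1/2}).
\]
This is at most $\epsilon$ when $C$ is large enough. \qed

\section{Proofs from Subsection~\ref{sec:indep} -- Independent Layers}\label{app:indep}

\subsection{Proof of Proposition~\ref{prop:indep}}

\emph{Item 1.} Given the data and the hidden layer, Assumption~\ref{asm:init} leaves $W$ unchanged with probability at least $\frac12$, by symmetry. This gives the first claim. For the second, with probability at least $1-\delta$ the event of Lemma~\ref{lem:event} holds for all $q$ copies, and at least one copy needs no change of sign. That run ends with $\hat F=\Ocal(k^{-1/2})$, and hence so does the selected run. The proof of Eq.~\eqref{eq:perceptron} does not use the sign, so item 4 of Lemma~\ref{lem:event} applies to the selected run and bounds its risk by $\Ocal(k^{-1/2})\le\epsilon$.

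\emph{Item 2.} The step $\bg_t$ has the same form as before, now with $e_i=|y_i-\clip{z_i}|$. The new loss is non-negative, has a $2$-Lipschitz derivative, and is at most $3$ at initialization. So Eq.~\eqref{eq:upper} gives $\sum_t\norm{\bg_t}^2\le3$. We still have $s_iz_i\le1$ whenever $e_i\ne0$, so Eq.~\eqref{eq:perceptron} holds unchanged. At an iterate with $M_t=\Ocal(k^{-2})$, splitting the sample according to whether $\rho_i<4/k$ gives
\[
\hat F(\bt_t)\le\frac1n\sum_ie_i\le\frac4k+\frac k4M_t=\Ocal(1/k).
\]
Hence the run stops within $T$ iterations, and item 4 of Lemma~\ref{lem:event} bounds its risk by $\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:dead}}

Consider the unit vector $\bv\coloneqq r^{-1/2}(\sign b_j)_{j=1}^r$. By Eq.~\eqref{eq:cond},
\[
\E[z_{\bv}(\bx_i)]\ge\E\big[2\Phi\big(|\xi|/(\sqrt3R)\big)-1\big]\ge2c'/R
\]
for a universal $c'\in(0,1)$. By Hoeffding's inequality and the bound on $r$, with probability at least $\frac12$ we have $z_{\bv}(\bx_i)\ge c'/R$ for all $i$. Fix such a hidden layer and write $rW=\zeta\bv+W^\perp$, where $\zeta$ is standard normal and independent of $W^\perp$. Each $\inner{W^\perp,\phi(\bx_i)}$ is a centered Gaussian with variance at most $1$. With probability at least $\frac12$, all of them are less than $\sqrt{2\ln(2n)}$. Independently, $\zeta\le-(R/c')\sqrt{2\ln(2n)}$ with probability at least $(2n)^{-\Ocal(R^2)}$. When both events occur, every pre-activation is negative. \qed

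\subsection{A Counterexample to the Original Convergence Theorem}

Fix $d$, $\lambda=2$ and $\epsilon=\frac12$, and take the radial distribution whose norm has density $e^{-t}$ on $[0,\infty)$. This density is positive and bounded, gives constant mass to $[0,2]$, and has tail $e^{-t}\le1/t$. It therefore satisfies \cite[Assumption~4.1]{SL}. For $n=\Theta(r^3\ln^2r)$ and $\bw_0=W$, \cite[Thm.~4.3]{SL} then asserts that GD reaches risk at most $\frac12$, except with probability $e^{-\Omega(\sqrt r)}$.

With probability at least $\frac12$, all $n$ examples have norm at most $R=\ln(2n)$. By Proposition~\ref{prop:dead}, for large $r$, GD never moves with probability at least $e^{-\Ocal(\ln^3r)}$. The $L_2$ norm of $z_{\bt_0}$ under the data distribution is a $1$-Lipschitz function of $\bt_0\sim\Ncal(\mathbf 0,I_r/r)$, with mean at most $r^{-1/2}$. By Gaussian concentration it is at most $0.1$, except with probability $e^{-\Omega(r)}$, and then the initial risk is at least $(\sqrt{1-e^{-2}}-0.1)^2>\frac12$. So GD fails with probability at least $e^{-\Ocal(\ln^3r)}-e^{-\Omega(r)}$, which contradicts the asserted bound for large $r$.

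\end{document}
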